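# Minimal State Abstractions in Object-Oriented Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Object-oriented causal graphs (OOCGs) describe the dynamics of many objects by a few class-level causalities. A causal graph also tells us which variables can be dropped from the state. However, dropping variables leaves open how precisely we must know which attributes occur together in the same object. This paper answers that question for a class of $N$ objects with finite, noisy attributes and otherwise arbitrary mechanisms. We assign to each set of fields a *level* $k$, determined by the OOCG, and prove that the worst-case effect of its joint counts on the aggregate history has order $N^{-k/2}$ per object. The upper and lower bounds match for every pair of states, and they determine the size of the smallest abstraction up to a constant factor. Furthermore, we show that optimal control can amplify these effects. For optimal values, the upper bound holds with $k$ replaced by $1+\lceil\log_2k\rceil$, and the logarithm cannot be avoided.

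## 1 Introduction

State abstraction is one of the main uses of causal dynamics models in reinforcement learning. Once the causal graph is known, variables that cannot affect the task are removed (Wang et al., 2022; 2024). Yu et al. (2024) extended causal dynamics models to large environments through the *object-oriented causal graph* (OOCG), whose edges are shared by all instances of a class. They studied how to discover this graph and how to predict with it. We ask what abstraction it justifies.

Removing variables does little here, since a field that matters for one instance matters for all of them. Symmetry lets us replace $N$ instances by their joint histogram, but with $m$ binary fields there are still about $N^{2^m-1}$ histograms. Most of this information records how attributes are *paired* within objects. It is usually relevant to the future, so conditional independence cannot remove it. Mean-field arguments do not apply either, because an OOCG permits thresholds, maxima and parities of counts.

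Nevertheless, some pairings matter far less than others. Suppose that one mechanism reads the joint histogram of health and position, and another reads that of position and armor. Nothing reads health together with armor. Their pairing still affects the covariance of the two histograms at the next step, since each object contributes the same random position to both. A longer chain of overlaps affects only a higher cumulant, and the noise of the other objects hides it more effectively.

This work turns that observation into a graphical criterion. The *level* of a set of fields is the least number of linked future histograms whose ancestors cover the set. We prove that levels determine, up to constants, the largest difference that the OOCG allows between any two states (Theorem 4.2). This gives the size of the smallest abstraction as a function of $N$ and the error (Corollary 4.3). Additionally, we bound the effect on optimal values and show that its exponent can be exponentially smaller than the level (Theorems 4.4 and 4.5). None of these results assumes that the mechanisms are continuous in the histograms.

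## 2 Related works

### 2.1 State Abstraction and Lifted Planning

Bisimulation and its metrics compare the states of a known model (Givan et al., 2003; Ferns et al., 2004). Causal abstractions use only a graph, and keep or remove whole variables (Wang et al., 2022; 2024). We also use only the graph, but determine a resolution for each joint count.

Lifted planning represents interchangeable objects by histograms. The closest method is that of Marwitz et al. (2026), who keep one histogram for each maximal clique of attributes that occur together in a transition factor or reward. In our model, such histograms can be insufficient when the cliques overlap (Section 5.1). Mean-field control gives approximations under regularity assumptions on the interaction (Gast & Gaujal, 2011), which we do not make.

### 2.2 Anonymous Games and Shuffling

In a perturbed anonymous game, the worst-case influence of one player has order $N^{-1/2}$ (Peretz et al., 2022). This order is the one-step, level-one case of our result. Shvets (2026) obtains exact leading coefficients for a single shuffled histogram in which one user is changed. For sums of independent variables, it is well known that matching low moments reduces total variation distance, and that Fourier analysis gives converse bounds (Roos, 2000; Daskalakis & Papadimitriou, 2009; Daskalakis et al., 2016; Diakonikolas et al., 2016).

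We use these moment and Fourier techniques, together with the uniform-component decomposition of Balle et al. (2019). Our objects, however, are dependent, because every histogram may change all later mechanisms arbitrarily. To our knowledge, the bounds under such feedback, their sharp graphical exponents, and the amplification by optimal control are new.

## 3 Preliminaries

**Notations** We write $a\lesssim b$ if $a$ is at most a constant times $b$, and $a\asymp b$ if also $b\lesssim a$. Constants may depend on the graph and scopes defined below, the domain sizes of the class, the noise bound $\delta$ and the horizon $H$. They never depend on $N$, the states or the mechanisms. The letters $c,c'$ denote positive constants.

### 3.1 Object-Oriented Causal Graphs

In the model of Yu et al. (2024), attributes transit independently. Instances of a class share their transition function (*result symmetry*) and are interchangeable as causes (*causation symmetry*). An OOCG has two kinds of edges. A *local causality* $C.U\to V'$ makes $O.U$ a parent of $O.V'$ for every $O\in C$. A *global causality* $C.U\to C'.V'$ makes $O_j.U$ a parent of $O_i.V'$ for all $O_j\in C$ and $O_i\in C'$ with $j\ne i$.

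We fix a class $C$ with $N$ instances and $m$ fields. Field $U$ takes values in $\{0,\dots,q_U-1\}$, where $q_U\ge2$, and $\Omega$ is the product of these domains. A *population* is a vector $x\in\Omega^N$. For a set $F$ of fields, $y_F$ is the restriction of $y\in\Omega$, and $h_F(x)$ is the histogram of $x_{1,F},\dots,x_{N,F}$.

Let $L(V)$ and $\Gamma(V)$ be the fields of $C$ that are local and global parents of $C.V$, and put
$$P(V)=L(V)\cup\Gamma(V),\qquad P(F)=\bigcup_{V\in F}P(V).$$
We fix a nonempty family of nonempty sets of fields, called *scopes*. For every field of every class, its set of global parents in $C$ must be a scope, unless it is empty. Further scopes may be added for rewards and observations. By causation symmetry, the instances of $C$ affect other objects only through the histograms of scopes.

Let $X_t$ be the population at time $t$ and $Z_t$ its scope histograms. Let $E_t$ collect the states and actions of all other classes, which range over arbitrary finite sets. The *aggregate history* is
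$$\Pi=(Z_0,E_0,\dots,Z_H,E_H).$$
The state part of $E_0$ is fixed. Given the past, the state part of $E_{t+1}$ and the $mN$ attributes of $X_{t+1}$ are independent. The law of the former depends only on the aggregate history so far. When $X_t=x$, attribute $V$ of instance $i$ has the law
$$p_V\big(\cdot\mid x_{i,L(V)},\,h_{\Gamma(V)}(x_{-i}),\,E_t\big).\tag{1}$$

**Assumption 3.1** (Noise). Every probability in (1) is at least $\delta$, where $0<\delta<1/\max_Uq_U$.

The agent acts through the other classes, as the mouse acts on food and traps in Yu et al. (2024). Action fields of $C$, if any, are treated as fields that are randomly redrawn according to (1).

A *task* is a function $R(\Pi)\in[0,1]$. An *aggregate policy* observes only the aggregate history so far. The optimal value $V^*(x)$ is the largest expected value of $R$ from $X_0=x$ over policies that also observe the populations.

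**Definition 3.2.** $D(x,x')$ is the supremum, over all environments above and all aggregate policies, of the total variation distance between the laws of $\Pi$ from $x$ and from $x'$. Similarly, $D^*(x,x')$ is the supremum of $|V^*(x)-V^*(x')|$ over environments and tasks.

Equivalently, $D$ is the largest difference in value under a common aggregate policy. Both quantities satisfy the triangle inequality and are unchanged when either population is permuted.

### 3.2 Pattern Counts

A *pattern* $\sigma$ assigns nonzero values to a nonempty set $F_\sigma$ of fields. Let $\chi_\sigma(y)$ indicate that $y$ agrees with $\sigma$, and let
$$n_\sigma(x)=\sum_{i=1}^N\chi_\sigma(x_i),\qquad \Delta_\sigma=n_\sigma(x)-n_\sigma(x').$$
For one field, the constant $1$ and the indicators of nonzero values form an integer basis of the integer-valued functions. Taking tensor products shows that $1$ and the $\chi_\sigma$ with $F_\sigma\subseteq F$ form such a basis for functions of $y_F$. Hence, for fixed $N$, histograms and pattern counts determine each other by integer affine maps.

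## 4 Method

We first define levels on the causal graph of a single object (Section 4.1). We then relate them to the distance $D$ (Section 4.2) and construct minimal abstractions (Section 4.3). Finally, we allow the agent to observe the whole population (Section 4.4).

### 4.1 Levels of Field Sets

The *unrolled graph* has nodes $(V,t)$ for $0\le t\le H$, and an edge $(U,t)\to(V,t+1)$ whenever $U\in P(V)$. A *read* is a pair $(S,t)$, where $S$ is a scope and $1\le t\le H$. Its *ancestors* are the nodes in $S\times\{t\}$ and all their ancestors. Its *footprint* is the set of fields $U$ for which $(U,0)$ is an ancestor. Two reads are *linked* if they share an ancestor at a positive time.

**Definition 4.1.** The *level* $k_H(F)$ of a set of fields is $0$ if $F$ is contained in a scope. Otherwise, it is the least size of a family of reads such that

1. the family is connected under the link relation, and
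2. the union of its footprints contains $F$.

The level is $\infty$ if no such family exists. We write $k(\sigma)=k_H(F_\sigma)$.

Levels are nondecreasing in $F$ and nonincreasing in $H$. In particular, their finite values are bounded uniformly in $H$.

The unrolled graph treats a global causality within $C$ as if it were local. The reason is that, once the total histogram is known, the histogram of the *other* instances reveals an object's own value. The lower bound below shows that these edges are needed.

### 4.2 The Effect of Joint Counts

Define
$$\Lambda(x,x')=\sum_{\sigma:\,k(\sigma)<\infty}|\Delta_\sigma|\,N^{-k(\sigma)/2}.$$
Our main result is the following, with proof in Appendix B.

**Theorem 4.2.** *For every $H\ge1$, all sufficiently large $N$, and all populations $x,x'$,*
$$D(x,x')\asymp\min\{1,\Lambda(x,x')\}.\tag{2}$$
*The lower bound also holds for $D^*$. Moreover, for all $N$ and with a constant independent of $H$,*
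$$D(x,x')\lesssim\sum_{\sigma:\,k(\sigma)<\infty}|\Delta_\sigma|\,\big(H/\sqrt N\big)^{k(\sigma)}.\tag{3}$$

Thus the criterion is both sound and complete. The upper bound holds for every environment represented by the graph. For each pair of populations, some such environment attains it up to a constant, with time-homogeneous mechanisms that ignore the other classes. Since (3) is polynomial in $H$, it can also be summed over bounded discounted rewards on an infinite horizon, using the levels $\min_Hk_H$.

### 4.3 Minimal Abstractions

An *$\varepsilon$-abstraction* is a partition of $\Omega^N$ with $D\le\varepsilon$ within every cell. Let $\mathcal N(\varepsilon)$ be the least number of cells, and let $d_j$ be the number of patterns of level $j$. The next result is proved in Appendix B.4.

**Corollary 4.3.** *There is $\varepsilon_0>0$ such that, for large $N$ and uniformly in $0\le\varepsilon\le\varepsilon_0$,*
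$$\mathcal N(\varepsilon)\asymp\prod_{\sigma:\,k(\sigma)<\infty}\min\Big\{N,\ \max\big\{1,\ N^{1-k(\sigma)/2}/\varepsilon\big\}\Big\},$$
*where each factor is $N$ if $\varepsilon=0$. In particular,*
$$\mathcal N(\varepsilon)\asymp N^{d_0+d_1/2}\,\varepsilon^{-d_1-d_2}\qquad\text{for }N^{-1/2}\le\varepsilon\le\varepsilon_0.\tag{4}$$

The abstraction attaining (4) is simple. It keeps level-zero counts exactly, level-one counts at resolution $c\varepsilon\sqrt N$, and level-two counts at resolution $c\varepsilon N$. Each remaining count needs at most a bounded number of bins.

### 4.4 Releasing the Restriction on Policies

An optimal agent may observe counts that no mechanism reads and use them to choose between actions. Define
$$k^*(\sigma)=1+\lceil\log_2k(\sigma)\rceil\quad\text{if }1\le k(\sigma)<\infty,$$
and $k^*(\sigma)=k(\sigma)$ otherwise. The following theorems are proved in Appendix C.

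**Theorem 4.4.** *For all populations $x,x'$,*
$$D^*(x,x')\lesssim\sum_{\sigma:\,k(\sigma)<\infty}|\Delta_\sigma|\,N^{-k^*(\sigma)/2}.$$

**Theorem 4.5.** *For every $j\ge1$, there are an OOCG with binary fields, a family of scopes and a horizon with the following property. For all large $N$, there are populations $x,x'$, differing by the exchange of one attribute between two objects, such that*
$$D(x,x')\asymp N^{-2^j/2}\qquad\text{and}\qquad D^*(x,x')\asymp N^{-(j+1)/2}.$$

We have $\min\{k^*,3\}=\min\{k,3\}$, and $k^*$ is finite exactly when $k$ is. Therefore, both (4) and the formula for $\varepsilon=0$ remain valid when abstractions are defined by $D^*$.

## 5 Examples

### 5.1 Environments

**Block.** Consider the graph of the Block environment of Yu et al. (2024), with binary fields, random actions and Assumption 3.1. Its parent sets are
$$P(S_1)=\{S_1,A\},\quad P(S_2)=\{S_1,S_2\},\quad P(S_3)=\{S_2,S_3,A\},\quad P(A)=\emptyset.$$
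The scopes are $\{S_1\}$, $\{S_2\}$ and $\{S_3\}$. For $H\ge2$, the footprint of $(\{S_3\},2)$ contains all four fields, so $d_0=3$ and $d_1=12$. An exact abstraction needs order $N^{15}$ cells. For a fixed small error, order $N^9$ cells are necessary and sufficient.

**Chain.** Let $U_0,\dots,U_r$ be binary fields with $P(U_p)=\{U_p\}$, where $r\ge2$. Let the scopes be the pairs $\{U_{p-1},U_p\}$. A set whose extreme indices differ by $s\ge2$ has level $s$, since a connected cover must use every scope between them. An exact abstraction therefore needs order $N^{2^{r+1}-1}$ cells, whereas a fixed small error needs only order $N^{2r+1}$.

The scope histograms alone do not suffice in this example. A level-two count can vary by order $N$ while they stay fixed, so their error does not vanish as $N$ grows.

### 5.2 Discussion on Results

In both examples, removing causally irrelevant fields removes nothing, and exact abstraction requires the whole joint histogram. All the savings come from the different orders of the effects. These orders depend only on the graph and the scopes, so they are available as soon as the OOCG has been discovered.

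## 6 Conclusion

This paper shows that an OOCG determines how the effect of each joint count scales with the number of objects. The exponent is given by a connected cover in the unrolled graph of one object. It yields abstractions of minimal size up to constants, and it controls optimal values after a logarithmic change that is necessary in general.

Future work would include continuous attributes and centralized control of the individual instances (Appendix D).

## Impact Statement

This work is theoretical. It may help to certify which information a planner can discard in a large environment.

## A Basics of Counts and Cumulants

The joint cumulant of $\xi_1,\dots,\xi_r$ is
$$\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{J\in\mathcal P}\mathbb E\prod_{j\in J}\xi_j,\tag{5}$$
where $\mathcal P$ ranges over partitions of $\{1,\dots,r\}$. Cumulants are multilinear and additive over independent random vectors. They vanish when the variables split into two independent nonempty groups. The moment $\mathbb E\prod_j\xi_j$ is a polynomial in the joint cumulants of subfamilies. We also use the following consequence of the Chernoff bound, for fixed $p>0$ and $r$:
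$$\mathbb E\,(1+\mathrm{Bin}(n,p))^{-r/2}\lesssim(1+n)^{-r/2}.\tag{6}$$

For a function on an integer lattice, let $(T_sf)(z)=f(z-\mathbf e_s)$ and $\nabla_s=T_s-1$, where $\mathbf e_s$ is a unit vector.

**Lemma A.1** (Smoothing). *Let $\mu_n$ be the law of the pattern counts of $n$ independent uniform elements of $\Omega$, or of a fixed subvector of these counts. For fixed $r$,*
$$\|\nabla_{s_1}\cdots\nabla_{s_r}\mu_n\|_1\lesssim(1+n)^{-r/2}.$$

*Proof.* Write $\chi=(\chi_\sigma)_\sigma$, so that $\chi(0)=0$. Fix $y\ne0$. Condition on which draws lie in $\{0,y\}$, say $n'$ of them, and on the values of the others. The count vector is then a constant plus $\mathrm{Bin}(n',1/2)\chi(y)$. By unimodality, a shift by $\chi(y)$ changes its law by $O((1+n')^{-1/2})$ in $\ell_1$. Average using (6). The vectors $\chi(y)$ generate the lattice, which proves the case $r=1$.

For general $r$, divide the draws into $r$ nearly equal groups, apply one difference to each, and use $\|f*g\|_1\le\|f\|_1\|g\|_1$. Passing to a subvector does not increase the norm. ∎

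The next lemma is the conformal decomposition of Graver (1975).

**Lemma A.2** (Bounded moves). *There is a constant $b$ such that any $x$ can be joined to a permutation of any $x'$ by populations $x^0,\dots,x^l$, where consecutive populations differ in at most $b$ objects and*
$$\sum_{j=1}^l|n_\sigma(x^j)-n_\sigma(x^{j-1})|=|\Delta_\sigma|\quad\text{for every }\sigma.$$

*Proof.* Consider the lattice of vectors $(g,\sum_yg_y\chi(y))$ with $g\in\mathbb Z^\Omega$ and $\sum_yg_y=0$. Write $u\sqsubseteq v$ if $u_iv_i\ge0$ and $|u_i|\le|v_i|$ in every coordinate. By Dickson's lemma, there are finitely many minimal nonzero vectors. Repeated subtraction writes each $v$ as a sum of minimal vectors $u\sqsubseteq v$.

Apply this to the difference of the two joint histograms. Every coordinate changes monotonically along the partial sums. Hence the intermediate histograms are nonnegative and the stated equality holds. ∎

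## B The Theory of Aggregate Histories

We identify $Z_t$ with the vector of the $d=d_0$ level-zero counts. The *contribution* of one object with trajectory $y_0,\dots,y_H$ is
$$Y=\big(\chi_\sigma(y_t)\big)_{1\le t\le H,\ k(\sigma)=0}\in\{0,1\}^{dH}.$$

### B.1 Cumulants of One Object

**Lemma B.1.** *Suppose that one object starts at $y$ and evolves as a Bayesian network on the unrolled graph. As a function of $y$, every joint cumulant of $r$ coordinates of $Y$ is a linear combination of $1$ and the $\chi_\sigma$ with $k(\sigma)\le r$.*

*Proof.* Write each node at a positive time as a function of its parents and an independent noise variable. Assign to each coordinate $(t,\sigma)$ a read $(S,t)$ with $F_\sigma\subseteq S$. The coordinate depends only on the noise at the ancestors of this read and on the values of $y$ in its footprint.

If the assigned reads are disconnected, the coordinates split into independent groups and the cumulant vanishes. Otherwise, the cumulant is a function of $y_F$, where $F$ is the union of the footprints. Every subset of $F$ has level at most $r$. ∎

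### B.2 The Upper Bound

We prove (3). All constants in this subsection are independent of $H$. By Lemma A.2, we may assume that $x$ and $x'$ agree outside at most $b$ *tagged* objects. Let $\kappa$ be the least level of a pattern with $\Delta_\sigma\ne0$. It suffices to show that $D\lesssim(H/\sqrt N)^\kappa$ for finite $\kappa$, and that $D=0$ for $\kappa=\infty$. The case $\kappa=0$ is trivial, so assume that $Z_0$ is the same for both populations.

**Freezing the feedback.** Fix a value $\pi=(z_t,e_t)_{t\le H}$ of the aggregate history, with this $z_0$. Define a kernel for one object by
$$p_t^\pi(y'\mid y)=\prod_Vp_V\big(y'_V\mid y_{L(V)},\,h_{\Gamma(V)}-\mathbf e_{y_{\Gamma(V)}},\,e_t\big),$$
where $h_{\Gamma(V)}$ is computed from $z_t$. We allow every $z_t\in\mathbb Z^d$ for $t\ge1$, and use the uniform law for any factor whose histogram argument is invalid. The kernels of the $E_t$ are extended arbitrarily. Each factor above is at least $\delta$ and depends on $y$ only through $y_{P(V)}$.

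Let $Q_x^\pi$ be the law under which all objects evolve independently with these kernels. Let $a(\pi)$ be the product of the conditional probabilities of $e_0,\dots,e_H$, including the policy. Summing over trajectories gives
$$\Pr\nolimits_x(\Pi=\pi)=a(\pi)\,Q_x^\pi(Z_{1:H}=z)=a(\pi)\,\mathbb E_x^\pi\big[(T^{\bar Y}\beta^\pi)(z)\big].\tag{7}$$
Here $z=z_{1:H}$, $\bar Y$ is the total contribution of the tagged objects, and $\beta^\pi$ is the law of the total contribution of the others.

By Lemma B.1 and additivity, the cumulants of $\bar Y$ of order less than $\kappa$ agree under $x$ and $x'$. Hence so do its moments of those orders. If $\kappa=\infty$, the two finitely supported laws of $\bar Y$ agree, and (7) gives $D=0$. Assume now that $\kappa$ is finite.

**Cancelling the low orders.** List the at most $bdH$ coordinates of the individual tagged contributions as $Y_1,Y_2,\dots$. Let $T_j$ and $\nabla_j$ act on the coordinate of $z$ to which $Y_j$ contributes. Since $Y_j\in\{0,1\}$,
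$$T^{\bar Y}=\prod_j(1+Y_j\nabla_j)=\sum_{|I|<\kappa}Y_I\nabla_I+\sum_{|I|=\kappa}Y_I\nabla_I\prod_{j>\max I}T_j^{Y_j},$$
where a subscript $I$ denotes a product. The second equality groups the larger subsets by their first $\kappa$ elements.

In the first sum, the coefficient of $\nabla^\alpha$ is $\prod_s\binom{\bar Y_s}{\alpha_s}$, a polynomial of degree less than $\kappa$. This sum therefore cancels when we subtract (7) for $x$ and $x'$. There are at most $(bdH)^\kappa$ remaining sets $I$. Thus it suffices to prove, for each $I$ and either population, that
$$\sum_\pi a(\pi)\,\mathbb E^\pi\big|(\nabla_I\beta^\pi)(z-Y^{>I})\big|\lesssim N^{-\kappa/2}.\tag{8}$$
Here $Y^{>I}$ is the shift contributed by the indices $j>\max I$. Its time-$t$ part depends only on the tagged states at time $t$.

**Summing over histories.** Put $\eta=\delta^m$ and write
$$p_t^\pi=\eta\,\mathrm{Unif}(\Omega)+(1-\eta)\tilde p_t^\pi.$$
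For each untagged object and each time $1,\dots,H+1$, toss an independent coin with success probability $\eta$. Success means that its state at that time is drawn uniformly. Call an object *isolated at time $t$* if its coins at both $t$ and $t+1$ succeed.

Given the coins, the isolated states are independent, uniform, and independent of all other states under $Q^\pi$. Let $N_t$ be their number at time $t$, and let $G_t$ be the time-$t$ contribution of the other untagged objects. Let $I_t$ be the part of $I$ at time $t$. The left side of (8) is at most
$$\mathbb E_{\rm coins}\sum_\pi a(\pi)\,\mathbb E^\pi\Big[\prod_{t=1}^H\big|\nabla_{I_t}\mu_{N_t}\big|\big(z_t-G_t-Y_t^{>I}\big)\ \Big|\ \text{coins}\Big].\tag{9}$$

Fix the coins, and normalize each $|\nabla_{I_t}\mu_{N_t}|$ to a probability distribution $\nu_t$. This is possible because a difference of a nonzero finitely supported function is nonzero. After normalization, the sum over $\pi$ in (9) equals one. Indeed, it is the total probability of the experiment that draws $e_0$ and then, for $t=1,\dots,H$,

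1. draws the tagged and non-isolated states at time $t$, using the coins and the kernels determined by $(z_{t-1},e_{t-1})$;
2. sets $z_t$ to $G_t+Y_t^{>I}$ plus an independent sample from $\nu_t$;
3. draws $e_t$ from its kernel.

The first step never needs an isolated state, since an isolated state is followed by a uniform draw. Consequently, (9) equals $\mathbb E\prod_t\|\nabla_{I_t}\mu_{N_t}\|_1$.

Each $N_t$ is binomial with at least $N-b$ trials and success probability $\eta^2$. Lemma A.1, Hölder's inequality and (6) bound the last expectation by a constant times
$$\prod_t\big(\mathbb E(1+N_t)^{-\kappa/2}\big)^{|I_t|/\kappa}\lesssim N^{-\kappa/2}.$$
At most $\kappa$ factors differ from one, so the constant is independent of $H$. This proves (8) and (3). ∎

### B.3 The Lower Bound

A *table* $\theta$ specifies time-independent laws $\theta_V(\cdot\mid y_{P(V)})$ for one object. It is *admissible* if all its entries are at least $\delta$. For $u\in\mathbb R^{dH}$, let $K_r^{\theta,u}(y)$ be the $r$-th cumulant of $\langle u,Y\rangle$ when the object starts at $y$.

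**Lemma B.2.** *For $r\ge1$, the constants and the functions $K_r^{\theta,u}$, over all $u$ and all admissible $\theta$, span a space containing every $\chi_\sigma$ of level $r$.*

*Proof.* Let a linear functional annihilate this span. The cumulants are polynomial in $\theta$, and the admissible tables have nonempty interior among all tables. Thus the functional annihilates $K_r^{\theta,u}$ for every table. By polarization, it annihilates every joint cumulant of $r$ affine functions of $Y$.

Take connected reads $(S_j,t_j)$, $1\le j\le r$, whose footprints have union $F\supseteq F_\sigma$. Let $A_j$ be their sets of ancestors at positive times. Fix $y^\circ\in\Omega$ and consider the following table. Field $V$ takes the value $y^\circ_V$ if all its parents agree with $y^\circ$ and a coin of probability $\lambda$ succeeds. Otherwise, it takes a fixed different value.

The indicator that the object agrees with $y^\circ$ on $S_j$ at time $t_j$ is affine in $Y$. It equals one exactly when $y$ agrees with $y^\circ$ on the footprint and all coins in $A_j$ succeed. By (5), the joint cumulant of these $r$ indicators is
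$$\mathbf 1\{y_F=y^\circ_F\}\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\,\lambda^{\sum_{J\in\mathcal P}|\bigcup_{j\in J}A_j|}.$$
Since the reads are connected, the one-block partition has a strictly smaller exponent than every other partition. The sum is therefore nonzero for small $\lambda>0$. As $y^\circ$ was arbitrary, the functional annihilates every function of $y_F$, including $\chi_\sigma$. ∎

We now prove the lower bound in (2). If a level-zero count differs, then $D=D^*=1$. Assume that these counts agree and that $\Lambda>0$.

**Independent objects.** Let $Q_x^\theta$ be the law of $Z_{1:H}$ when the objects evolve independently under $\theta$, and let $\Phi_x$ be its characteristic function. Near $\xi=0$, expand
$$\log\mathbb E_y e^{\mathrm i\langle\xi,Y\rangle}=\psi_\emptyset(\xi)+\sum_\sigma\chi_\sigma(y)\psi_\sigma(\xi).$$
The Taylor term of degree $r$ on the left is $\mathrm i^rK_r^{\theta,\xi}(y)/r!$. By Lemma B.1, $\psi_\sigma=0$ at infinite level. At a finite positive level,
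$$\psi_\sigma(\xi)=\ell_\sigma(\theta,\xi)+O(|\xi|^{k(\sigma)+1}),$$
where $\ell_\sigma$ is homogeneous of degree $k(\sigma)$ in $\xi$.

These functions $\ell_\sigma$ of admissible $\theta$ and of $\xi$ are linearly independent. Indeed, a linear relation separates by degree. A relation in degree $r$ is a functional on the coefficients of the level-$r$ patterns that annihilates every $K_r^{\theta,\xi}$, and it is zero by Lemma B.2.

Hence there is a finite set of pairs $(\theta,u)$, independent of $N$, on which
$$\max_{(\theta,u)}\Big|\sum_\sigma w_\sigma\ell_\sigma(\theta,u)\Big|\ge c\sum_\sigma|w_\sigma|\quad\text{for all real }w.$$
Choose the maximizing pair for $w_\sigma=\Delta_\sigma N^{-k(\sigma)/2}$, and set
$$g(s)=\sum_\sigma\Delta_\sigma\psi_\sigma(su/\sqrt N).$$
Then $g(0)=0$ and $|g(1)|\ge(c-O(N^{-1/2}))\Lambda$. By continuity, choose $s\in(0,1]$ with $|g(s)|=\min\{1,|g(1)|\}$, and put $\xi=su/\sqrt N$. Each of the $N$ factors of $\Phi_{x'}(\xi)$ has modulus $1-O(1/N)$. Since $|e^g-1|\ge|g|/4$ for $|g|\le1$, we obtain
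$$|\Phi_x(\xi)-\Phi_{x'}(\xi)|=|\Phi_{x'}(\xi)|\,|e^{g(s)}-1|\gtrsim\min\{1,\Lambda\}.\tag{10}$$

**Respecting global causalities.** The table $\theta_V$ may use an object's own values in $\Gamma(V)\setminus L(V)$, which (1) forbids. We replace them by guesses, using the modular strategy familiar from hat guessing (see Butler et al., 2008).

Let $h$ be the current histogram of the other objects on $\Gamma(V)$. There is at most one value $v$ such that
$$h+\mathbf e_v\equiv h_{\Gamma(V)}(x)\pmod2,$$
where $x$ is the initial population. If $v$ exists, apply $\theta_V$ with the missing parent values taken from $v$. Otherwise, use the uniform law. If $\Gamma(V)$ is empty, use $\theta_V$ directly. This defines an environment satisfying (1) and Assumption 3.1, whose mechanisms ignore $E_t$.

Let $\mathcal E$ be the set of $z$ with $z_t\equiv z_0\pmod2$ for all $t$. On this event, every guess is correct. The law of $Z_{1:H}$ in the environment therefore agrees on $\mathcal E$ with $Q_x^\theta$, and likewise for $x'$.

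The indicator of $\mathcal E$ is $2^{-dH}\sum_{\omega\in\{0,1\}^{dH}}\pm(-1)^{\langle\omega,z\rangle}$, with a positive sign for $\omega=0$. For $\omega\ne0$, the quantity $\langle\omega,Y\rangle$ takes both parities with positive probability. This holds because every trajectory is possible, and $1$ and the pattern indicators are linearly independent modulo two. Thus, for large $N$,
$$\big|\mathbb E_y(-1)^{\langle\omega,Y\rangle}e^{\mathrm i\langle\xi,Y\rangle}\big|\le e^{-c}\quad\text{for all }y.$$
It follows that
$$\sum_{z\in\mathcal E}e^{\mathrm i\langle\xi,z\rangle}\big(Q_x^\theta(z)-Q_{x'}^\theta(z)\big)=2^{-dH}\big(\Phi_x(\xi)-\Phi_{x'}(\xi)\big)+O(e^{-cN}).$$
The modulus of the left side is at most twice the total variation distance between the laws of $Z_{1:H}$ in our environment. A positive $\Lambda$ is at least a fixed inverse power of $N$, so the error term is negligible. Now (10) proves the bound for $D$. Actions do not affect $Z$ in this environment, so the indicator of a distinguishing event proves it for $D^*$ as well. ∎

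### B.4 The Size of Abstractions

*Proof of Corollary 4.3.* For each pattern of finite level, divide $\{0,\dots,N\}$ into intervals of at most $1+\lfloor c\varepsilon N^{k(\sigma)/2}\rfloor$ integers, using as few as possible. For small $c$, Theorem 4.2 shows that products of these intervals give an $\varepsilon$-abstraction. Their number has the stated order.

Conversely, for small $\varepsilon_0$, the same theorem forces $|\Delta_\sigma|\le c'\varepsilon N^{k(\sigma)/2}$ within any cell. By Section 3.2, the attainable count vectors contain all integer points of a box with sides of order $N$, centered at a nearly uniform histogram. Take a grid in this box with spacing $1+\lfloor c'\varepsilon N^{k(\sigma)/2}\rfloor$ in each finite-level coordinate, holding the other coordinates fixed. Its points lie in distinct cells, and their number has the stated order. ∎

## C The Theory of Optimal Values

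### C.1 The Upper Bound

**Lemma C.1.** *If nonempty sets of fields $F_1,\dots,F_r$ have a connected intersection graph, then for $h\ge1$,*
$$k_h\big(P(F_1\cup\dots\cup F_r)\big)\le\sum_{j=1}^r\max\{1,k_{h-1}(F_j)\}.$$

*Proof.* Assume that the right side is finite. If $F_j$ lies in a scope $S$, take the read $(S,1)$. Otherwise, take a smallest connected family covering $F_j$ at horizon $h-1$ and delay it by one step. In both cases, we get a connected family whose ancestors include $F_j\times\{1\}$. The intersections of the $F_j$ link these families together, and their footprints cover $P(\bigcup_jF_j)$. ∎

*Proof of Theorem 4.4.* Fix an environment, a task, and the aggregate history before time $t$. Let $W_t(x)\in[0,1]$ be the optimal value when $X_t=x$. By symmetry, it depends only on the counts of $x$. We prove the stated bound for $W_t$, with the exponents $k_h^*$ of horizon $h=H-t$, by induction on $h$. For $h=0$, the value depends only on level-zero counts and the claim is immediate.

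For the inductive step, Lemma A.2 reduces the claim to populations that differ in at most $b$ tagged objects. Let $\kappa$ be the least $k_h^*(\sigma)$ with $\Delta_\sigma\ne0$. We need a bound of $O(N^{-\kappa/2})$, or zero if $\kappa=\infty$, and we may assume $\kappa\ge1$. The two populations then have the same $Z_t$.

Averaging over the state part of $E_t$ and maximizing over actions preserve a uniform bound. We may therefore fix $E_t$, which fixes both the one-object kernel and the function $W=W_{t+1}$. Regard $W$ as a function of all pattern counts, extended by zero to unattainable vectors. Let $B$, with law $\beta$, be the next count vector of the untagged objects. Let $\bar Y$ and $\bar Y'$ be those of the tagged objects under $x$ and $x'$. With $f(v)=\mathbb E\,W(B+v)$, we must bound $\mathbb Ef(\bar Y)-\mathbb Ef(\bar Y')$.

For a multiset $\alpha$ of $r\ge1$ patterns, define
$$w(\alpha)=\max_{\sigma\in\alpha}\max\{1,k^*_{h-1}(\sigma)\},\qquad\deg\alpha=w(\alpha)+r-1.$$

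**Terms of low degree.** Suppose that $\deg\alpha<\kappa$. The next attributes of an object are independent. Hence the joint cumulant of its indicators $(\chi_\sigma)_{\sigma\in\alpha}$ vanishes unless the sets $F_\sigma$ have a connected intersection graph. In that case, it is a function of the current values in $F=P(\bigcup_{\sigma\in\alpha}F_\sigma)$. Lemma C.1 gives
$$k_h(F)\le r\,2^{w(\alpha)-1}\le2^{\deg\alpha-1},$$
so $k_h^*(F)\le\deg\alpha<\kappa$. The corresponding cumulants of $\bar Y$ and $\bar Y'$ thus agree. The same holds for every nonempty submultiset of $\alpha$, and so
$$\mathbb E\binom{\bar Y}{\alpha}=\mathbb E\binom{\bar Y'}{\alpha},\qquad\text{where }\binom v\alpha=\prod_\sigma\binom{v_\sigma}{\alpha_\sigma}.\tag{11}$$
If $\kappa=\infty$, this shows that the counts of finite level at horizon $h-1$ have the same joint law. By induction, $W$ depends only on these counts on attainable vectors, so the difference is zero.

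**Terms of high degree.** Let $\kappa$ be finite, and write $\partial_\sigma f(v)=f(v+\mathbf e_\sigma)-f(v)$. Newton's formula gives
$$f(\bar Y)=\sum_\alpha\binom{\bar Y}{\alpha}\partial^\alpha f(0),$$
where only multiplicities up to $b$ occur. By (11), it remains to show that $|\partial^\alpha f(0)|\lesssim N^{-\kappa/2}$ when $\deg\alpha\ge\kappa$.

The kernel has a uniform component of weight $\eta=\delta^m$. Thus $\beta$ is a mixture of shifts of $\mu_n$ with binomial $n$. By Lemma A.1 and (6), any $r$ differences of $\beta$ have $\ell_1$ norm $O(N^{-r/2})$. If $w(\alpha)=1$, we move all differences to $\beta$ and use $|W|\le1$.

Otherwise, choose $\sigma\in\alpha$ attaining $w(\alpha)$ and write
$$\partial^\alpha f(0)=\sum_z(\nabla^{\alpha-\sigma}\beta)(z)\,\partial_\sigma W(z).$$
When $z$ and $z+\mathbf e_\sigma$ are attainable, induction gives $|\partial_\sigma W(z)|\lesssim N^{-w(\alpha)/2}$, read as zero if $w(\alpha)=\infty$. The other $z$ contribute $O(e^{-cN})$. Indeed, outside an event of this probability, every value in $\Omega$ is held by order $N$ untagged objects, and then every bounded shift of $B$ is attainable. Hence
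$$|\partial^\alpha f(0)|\lesssim N^{-\deg\alpha/2}+e^{-cN}\lesssim N^{-\kappa/2},$$
which completes the induction. ∎

### B.2 Amplification by Optimal Control

*Proof of Theorem 4.5.* We write binary values as $\pm1$. The fields are $U_{l,p}$ for $0\le l\le j$ and $0\le p\le2^l$, together with $M_p$ for $1\le p\le2^j$. All causalities within the class are local:
$$P(U_{l+1,2p})=\{U_{l,p}\},\qquad P(M_p)=\{U_{j,p-1},U_{j,p}\}.$$
The other fields have no parents. The scopes are the sets $\{M_p\}$, and $H=j+1$.

Only reads of $M_1$ can have $U_{0,0}$ in their footprint, and only reads of $M_{2^j}$ can have $U_{0,1}$. Reads of $M_p$ and $M_{p'}$ can be linked only if $|p-p'|\le1$. Hence $\{U_{0,0},U_{0,1}\}$ has level at least $2^j$, and the reads at time $H$ attain this value.

Let $x$ contain two objects with values $(+,+)$ and $(-,-)$ on this pair and equal values elsewhere. Exchange their values of $U_{0,1}$ to obtain $x'$. Only patterns containing both fields change their counts, and the pattern on exactly this pair does change. Theorems 4.2 and 4.4 give the estimate for $D$ and the upper bound for $D^*$.

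For the lower bound on $D^*$, let $\rho=1-2\delta$. Fields without parents are uniform. Every other field is the product of its parents and an independent sign of mean $\rho$. The agent starts with the pair $(U_{0,0},U_{0,1})$. If it holds $(U_{l,p-1},U_{l,p})$ at time $l<j$, it observes $X_{l+1}$ and chooses one of
$$(U_{l+1,2p-2},U_{l+1,2p-1}),\qquad(U_{l+1,2p-1},U_{l+1,2p}).$$
If its final pair is $(U_{j,p-1},U_{j,p})$, the task pays one exactly when the sum of $M_p$ over all objects is positive at time $H$.

Let $s$ be the sum, over objects, of the product of the two attributes in the current pair. By backward induction, the optimal value after the choice at time $l$ is a function $v_l(s)$. Specifically, $v_j$ is nondecreasing, and for $l<j$,
$$v_l(s)=\mathbb E\max\Big\{v_{l+1}\Big(\sum_i\epsilon_i\Big),\ v_{l+1}\Big(\sum_i\epsilon_i\tau_i\Big)\Big\}.$$
Here all signs are independent, $\epsilon_i$ is uniform, and $\mathbb E\tau_i$ is $\rho^2$ times the current product of object $i$.

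Change one product from $-1$ to $+1$. This raises the probability of $\tau_i=1$ by $\rho^2$. Let $S_1,S_2$ be the two sums over the other objects, which have the same parity. Suppose that $v_{l+1}$ is monotone. If $S_1\ne S_2$, one branch attains the maximum for all signs of object $i$, and the change has no effect. Computing the four cases when $S_1=S_2$ gives
$$v_l(s+1)-v_l(s-1)=-\frac{\rho^2}{2}\,\mathbb E\big[\mathbf 1\{S_1=S_2\}\,J_{l+1}(S_1)\big],\tag{12}$$
where $J_l(s)=|v_l(s+1)-v_l(s-1)|$. In particular, every $v_l$ is monotone.

Condition on the other $\tau_i$, of which $n_+$ are positive and $n_-$ are negative. Then $S_1=S^++S^-$ and $S_2=S^+-S^-$, where $S^\pm$ are independent sums of $n_\pm$ uniform signs. For large $N$, with probability at least $1/3$, the number $n_-$ is even and $n_+\ge cN$. On this event, $\Pr(S^-=0)\gtrsim N^{-1/2}$.

By Chebyshev's inequality, $v_j$ rises by at least $1/2$ across the interval $|s|\le3\sqrt N/\rho$. Throughout this interval, $S^+$ takes each value of the correct parity with probability $\gtrsim N^{-1/2}$. Thus $\mathbb E J_j(S^+)\gtrsim N^{-1/2}$, and (12) yields $\min_sJ_{j-1}(s)\gtrsim N^{-1}$.

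At each earlier step, (12) gives $\min_sJ_l(s)\gtrsim N^{-1/2}\min_sJ_{l+1}(s)$. Therefore $\min_sJ_0(s)\gtrsim N^{-(j+1)/2}$. The exchange changes $s$ by four, and $v_0$ is monotone, which proves the bound. ∎

## D Weaknesses and Future Works

The results assume finite domains and noise in every field of the class. Some noise is necessary: if a field is copied deterministically into a scope, a level-one count can have an effect of order one. Environments that mix deterministic and noisy fields will need a finer definition of levels. Our constants may also grow quickly with the number of fields and with $1/\delta$.

Minimality is relative to the graph and to tasks that may depend on the whole aggregate history. A particular environment and reward may admit a smaller abstraction. For optimal values, the logarithmic exponent is attained in Theorem 4.5, but we have not determined the exact exponent for every graph at levels above three. Finally, an agent that assigns a separate action to each instance can create further links between fields, and that case is not covered here.
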